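# OPTIMAL INVENTORY POLICIES WHEN FIRMS DIFFER IN CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Dirichlet process prior on an unknown demand distribution consists of a forecast and a level of confidence in it. This paper asks whether a more confident firm holds more inventory or less. The model has linear holding and penalty costs, backlogging and no delivery lag. The horizon is infinite, or finite with terminal stock valued at cost. Without a fixed order cost, the optimal order-up-to level is nondecreasing in confidence for every forecast, and the same is true for Dirichlet process mixtures. For any two Dirichlet process priors we then give a dominance condition, with the best possible constant, that orders these levels. It implies that one demand at or above the newsvendor level reverses the weak ordering by confidence. A fixed order cost destroys the monotonicity. With two or more periods to go, on any compact range of confidence levels above the ratio of overage to underage cost, a suitable forecast makes the order-up-to level an increasing affine transform of any prescribed Lipschitz function of confidence.

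## 1. INTRODUCTION

Two firms can agree on the distribution of next period's demand and still differ in how readily experience will change their minds. The classical comparison theorems of inventory theory do not separate such firms, because they rank stock levels by ranking forecasts (Scarf [1959], Karlin [1960]). The non-parametric Bayesian model of Larson, Olson and Sharma [1991], henceforth LOS, is well suited to the comparison. Its prior is a Dirichlet process with parameter $MF$, and the confidence $M$ can be varied while the forecast $F$ stays fixed. LOS give a numerical example with a fixed order cost in which lower confidence raises both $s$ and $S$. Their comparison of priors without a fixed cost (their Theorem 7(i)) requires equal confidence. This paper asks how the optimal stock depends on confidence, and how much optimism is needed to make up for a lack of it.

Earlier work compares a firm that learns with one that does not. Azoury and Miller [1984] expected the learning firm to order less. They proved this for a nondepletive model and found a two-period counterexample in the standard model. When terminal stock is valued at cost, as in Veinott [1965], the myopic level is a familiar upper bound on the optimal level. Morton [1978] and Lovejoy [1990] give further bounds on levels and on costs, respectively. We know of no earlier theorem that orders the optimal levels at two different finite degrees of confidence.

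The closest results concern bandits. Gittins and Wang [1992] showed that the index of a Bernoulli arm falls as confidence rises. Yu [2011] extended this to Dirichlet process arms, settling a conjecture of Clayton and Berry [1985]. Yu proves by induction that the value of the problem is monotone in confidence. In the stopping problem behind the inventory model the reward depends on cumulative demand, and the value is not monotone (Example 2). We use a different argument, which deletes part of the demand stream at random.

Section 2 sets out the model. Section 3 treats the case of no fixed order cost. There, more confidence never lowers the order-up-to level, and pooling two priors never gives a level below both of theirs (Theorem 2). Theorem 3 removes the equal-confidence assumption from the LOS comparison. An optimistic firm that is also the more confident one needs only first-order stochastic dominance. If it is the less confident one, and $M>1$, dominance should be checked after subtracting one observation from each firm's total prior weight. These conditions have the best possible constants.

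Section 4 contains two examples. Section 5 restores the fixed cost and shows that the order-up-to level can then rise and fall with confidence in any finite pattern (Theorem 6). The overstocking in the LOS example therefore cannot occur without a fixed cost or an end-of-horizon effect, and it is not a general rule even with a fixed cost. Section 6 concludes, and the Appendix collects the proofs.

## 2. THE INVENTORY MODEL AND THE MARGINAL UNIT

A firm reviews its stock of one good in periods $t=1,\dots,T$, where $1\le T\le\infty$. Orders arrive at once, demand $\omega_t\ge0$ is observed, and shortages are backlogged. The unit holding, penalty and purchase costs are $h$, $p$ and $c$. Each order also costs $K\ge0$, and the discount factor is $\beta\in(0,1)$. When $T$ is finite, terminal stock is credited and terminal backlog is charged at the price $c$. This is exactly the LOS model if $T=\infty$ or $c=0$.¹ We assume that the critical fractile

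$$q=\frac{p-(1-\beta)c}{h+p}$$

lies in $(0,1)$. Following Veinott [1965], we absorb the purchase cost into the other two unit costs. After all costs, including $K$, are divided by $h+p$, ending a period with stock $x$ costs

$$\ell(x)=(1-q)x^++q(-x)^+ .$$

The right derivative is $\ell'(x)=1_{\{x\ge0\}}-q$.

Demands are a sample from an unknown distribution $P$. The prior on $P$ is the Dirichlet process $D(\alpha)$, where $\alpha$ is a finite non-null measure on $\mathbb R_+$ with a finite second moment. Write $|\alpha|$ for its mass and $\alpha(z)=\alpha([0,z])$. We call $M=|\alpha|$ the *confidence* and $F=\alpha/M$ the *forecast*. The *newsvendor level* is

$$m(\alpha)=m(F)=\min\{y:F(y)\ge q\}.$$

**Fact 1 (Ferguson [1973], Sethuraman [1994]).** *On any Polish space:*

*(i) The posterior after observing $\omega$ is $D(\alpha+\delta_\omega)$, where $\delta_\omega$ is a unit mass at $\omega$.*

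*(ii) $D(\alpha)$ is the law of $\sum_i\pi_i\delta_{\zeta_i}$, where the $\zeta_i$ are independent draws from $\alpha/|\alpha|$ and are independent of the random weights $(\pi_i)$.*

*(iii) $D(\alpha^1+\alpha^0)$ is the law of $BP^1+(1-B)P^0$, where $P^1\sim D(\alpha^1)$, $P^0\sim D(\alpha^0)$ and $B\sim\mathrm{Beta}(|\alpha^1|,|\alpha^0|)$ are independent.*

Let $D_t=\omega_1+\dots+\omega_t$. A *plan from $y$* is a sequence of cumulative supplies $y=Y_0=Y_1\le Y_2\le\cdots$ in which $Y_t$ depends only on $\omega_1,\dots,\omega_{t-1}$. The least cost attainable from the post-order level $y$ is

$$G_T^K(y,\alpha)=\inf_Y\;E\sum_{t=1}^T\beta^{t-1}\Big[\ell(Y_t-D_t)+K1_{\{Y_t>Y_{t-1}\}}\Big].$$

**Fact 2 (LOS, Section 3).** *$G_T^K(\cdot,\alpha)$ is continuous and $K$-convex, and it tends to infinity with $|y|$. Put $V_0^K=0$ and $V^K_T(x,\alpha)=\min\{G^K_T(x,\alpha),\,K+\min_{y\ge x}G^K_T(y,\alpha)\}$. Then*

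$$G_T^K(y,\alpha)=\int\big[\ell(y-\omega)+\beta V^K_{T-1}(y-\omega,\alpha+\delta_\omega)\big]\,dF(\omega).\tag{2.1}$$

*Let $S_T^K(\alpha)$ be the smallest minimizer of $G_T^K$, and let $s_T^K(\alpha)$ be the smallest $y$ with $G_T^K(y,\alpha)\le K+\min G_T^K$. It is optimal to order up to $S_T^K$ when stock is below $s_T^K$, and otherwise not to order.*

We write $S_T=S_T^0$ for the level without a fixed cost.

A *stopping rule* is a random time $\tau$ with $1\le\tau\le T$ such that $\{\tau\ge t\}$ depends only on $\omega_1,\dots,\omega_{t-1}$. Define

$$g_T(y,\alpha)=\max_\tau\;E\sum_{t=1}^{\tau}\beta^{t-1}\big(1_{\{D_t\le y\}}-q\big).\tag{2.2}$$

This is the most the firm can save by postponing the purchase of a marginal unit at level $y$. The series converges uniformly, so by standard optimal stopping theory the maximum is attained and $g_1\le g_2\le\dots\to g_\infty$. Since $g_T=-q$ for $y<0$, backward induction from $g_0=0$ gives

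$$q+g_T(y,\alpha)=\frac1{|\alpha|}\int_{[0,y]}\big[1+\beta g_{T-1}^+(y-\omega,\alpha+\delta_\omega)\big]\,d\alpha(\omega).\tag{2.3}$$

The first lemma collects ideas that are known in other settings.²

**LEMMA 1.** *For $x<y$ and $K\ge0$,*

$$(y-x)\,g_T(x,\alpha)-\beta K\;\le\;G_T^K(y,\alpha)-G_T^K(x,\alpha)\;\le\;\int_x^yg_T(z,\alpha)\,dz.\tag{2.4}$$

*Consequently $S_T(\alpha)\le y$ if and only if $g_T(y,\alpha)\ge0$. Also $0\le S_T(\alpha)\le m(\alpha)$ and $s_T^K(\alpha)\le S_T(\alpha)\le S_T^K(\alpha)$.*

## 3. COMPARATIVE DYNAMICS WITHOUT FIXED ORDER COSTS

Throughout this section $K=0$ and $1\le T\le\infty$.

The first theorem also covers the *mixture model* (Lo [1984]). There $\alpha$ is a measure on a Polish space of regimes, and regimes $\xi_1,\xi_2,\dots$ are a sample from $P\sim D(\alpha)$. Given the regimes, demands are independent with known laws $k(\xi_t,\cdot)$. The firm sees only the demands. Its forecast is $\int k(\xi,\cdot)\,d\alpha(\xi)/|\alpha|$, which we assume has a finite mean. Multiplying $\alpha$ by a constant again changes confidence and leaves the forecast alone. Lemma 1 with $K=0$ holds in this model with the same proof.

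**THEOREM 2.** *Assume $K=0$, in either the basic model or the mixture model. Suppose that $\alpha=\sum_{j=1}^nc_j\alpha_j$, where $c_j>0$ and each $\alpha_j$ is a non-null measure with $\alpha_j\le\alpha$ setwise. Then*

$$S_T(\alpha)\ge\min_jS_T(\alpha_j).$$

*In particular:*

*(i) $S_T(M\alpha)$ is nondecreasing in $M>0$.*

*(ii) $S_T(\alpha_1+\alpha_2)\ge\min\{S_T(\alpha_1),S_T(\alpha_2)\}$.*

The idea behind (i) is as follows. A Dirichlet sample consists of fresh draws from the forecast and repetitions of earlier draws. Keeping each fresh draw with probability $\theta$, together with all its repetitions, leaves a sample with the same forecast and $\theta$ times the confidence. The thinned stream uses up stock more slowly. A rule that justifies postponing a purchase at high confidence can therefore be turned into one that justifies it at low confidence.

We return to the basic model and let the forecasts differ as well. For $M,M'>0$ define

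$$r(M,M')=\begin{cases}M/M'&\text{if }M\ge M',\\ (M-1)/(M'-1)&\text{if }1<M<M',\\ 0&\text{if }M\le1\text{ and }M<M'.\end{cases}$$

**THEOREM 3.** *Assume $K=0$, and let $|\alpha|=M$ and $|\alpha'|=M'$.*

*(i) If*

$$\alpha(z)\le r(M,M')\,\alpha'(z)\qquad\text{for all }z<m(\alpha'),\tag{3.1}$$

*then $S_T(\alpha)\ge S_T(\alpha')$.*

*(ii) For every pair $(M,M')$ the constant is the best one that is valid for all costs and discount factors. If it is replaced by any larger number, then (i) fails for $T=\infty$, some $\beta$ and $q$, and two priors on $\{0,1\}$.*

When $M\ge M'$, condition (3.1) says that $F\le F'$ below $m(\alpha')$. The case $M=M'$ gives the LOS theorem, because first-order dominance between priors of equal confidence survives any common history. When $1<M<M'$ the condition becomes

$$\frac{\alpha(z)}{M-1}\le\frac{\alpha'(z)}{M'-1}.$$

Each firm is judged as though one unit of weight had been removed from the top of its prior. A similar correction bounds the gap between the optimal level and the newsvendor level, uniformly in the horizon and the forecast.

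**THEOREM 4.** *Assume $K=0$. At the optimal level, the probability of meeting the period's demand satisfies*

$$F\big(S_T(MF)\big)\ge q\,(1-\beta/M).$$

After a high demand, the less confident of two firms has the more optimistic forecast, but it also has more reason to wait. The next result says that the first effect already prevails after one observation.

**COROLLARY 5.** *Assume $K=0$. If $0<M\le M'$ and $\omega\ge m(F)$, then*

$$S_T(MF)\le S_T(M'F)\le m(F)\le S_T(M'F+\delta_\omega)\le S_T(MF+\delta_\omega).$$

## 4. EXAMPLES

### EXAMPLE 1

Let $\alpha=a\delta_0+b\delta_1$ with $a,b>0$, so that $M=a+b$, and let $T=\infty$. The unknown probability of zero demand is $X\sim\mathrm{Beta}(a,b)$, and $S_\infty$ is 0 or 1.

At $y=0$ it is optimal in (2.2) to stop after the first positive demand, if not sooner. The rule that stops then or after $n$ periods, whichever comes first, has value

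$$\sum_{t=1}^n\beta^{t-1}E[X^{t-1}]\Big(\frac{a+t-1}{M+t-1}-q\Big).$$

The last factor increases with $t$. Hence some such sum is nonnegative if and only if the sum with $n=\infty$ is, and

$$S_\infty(\alpha)=0\iff q\le\kappa_\beta(\alpha):=\frac{E[X/(1-\beta X)]}{E[1/(1-\beta X)]}.\tag{4.1}$$

As $\beta\to0$, $\kappa_\beta\to a/M$. As $\beta\to1$, $\kappa_\beta\to a/(M-1)$ if $b>1$, and $\kappa_\beta\to1$ otherwise.

For instance, take $a=b$ and $q=0.9$. A sufficiently patient firm stocks one unit if $M>2.25$ and nothing if $M<2.25$, although its forecast is the same in both cases. Formula (4.1) also shows that, for $M>1$, the bound in Theorem 4 is sharp in the limit $\beta\to1$.

### EXAMPLE 2

Two natural routes to Theorem 2(i) are closed. The first would show that the marginal cost $g_T(y,MF)$ falls with $M$ at every $y$. Take $F$ uniform on $\{0,1\}$, $q=1/4$ and $M\ge1$. Then

$$g_2(1,MF)=\frac34+\frac\beta4\Big(1+\frac M{M+1}\Big),$$

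which is strictly increasing in $M$.

The second would argue that a firm with more to learn always prefers the flexibility of a low stock (compare Epstein [1980]). Let the forecast give probabilities $(1/8,1/8,3/4)$ to the demands $(0,1,2)$, and consider two priors with this forecast.

- Under prior A, with probability $3/4$ demand is always 2. Otherwise demands are independent and uniform on $\{0,1\}$.
- Under prior B, demand is constant over time.

Prior B is a mean-preserving spread of prior A, and under B the first demand reveals the whole future. Yet with $q=1/3$ and $\beta=0.9$, the value of $g_2(1)$ is $1/96$ under A and $-1/120$ under B. With two periods to go, firm A stocks one unit and firm B stocks two.

## 5. FIXED ORDER COSTS

Two conclusions of Section 3 carry over to $K>0$ through the inequalities $s_T^K\le S_T\le S_T^K$ of Lemma 1. First, $F(S_T^K(MF))\ge q(1-\beta/M)$. Second, under (3.1) we have $s_T^{K'}(\alpha')\le S_T^K(\alpha)$ for all $K,K'\ge0$. In particular, a firm's reorder point never exceeds the order-up-to level of a more confident firm with the same forecast. The order-up-to level itself, however, can have any shape.

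**THEOREM 6.** *Fix $K>0$, $\beta$ and $q$. Let $I=[M_1,M_2]$ with $(1-q)/q<M_1<M_2$, and let $\psi$ be any Lipschitz function on $I$. There are a forecast $F$ with bounded support and constants $A_0$ and $A_1>0$ such that, for every $T=2,\dots,\infty$,*

$$S_T^K(MF)=A_0+A_1\psi(M)\qquad\text{for all }M\in I,$$

*and $s_T^K(MF)$ is strictly decreasing on $I$.*

A decreasing $\psi$ reproduces the pattern that LOS found numerically, with both critical numbers higher at lower confidence. An oscillating $\psi$ produces any finite number of reversals. The theorem concerns the shape of the dependence and not its size, since the constant $A_1$ in the construction is small.

## 6. CONCLUDING REMARKS

The proof of Theorem 2 uses one property of the bounded reward in (2.2): a period's reward does not fall when earlier observations are deleted. It therefore applies to other stopping problems. For a bandit arm with bounded rewards and geometric discounting, it shows that the Gittins index under $\alpha$ is at most the largest index under the $\alpha_j$. This recovers that case of Yu's [2011] index comparison, and extends it to pooled priors and to mixtures.

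Two questions remain. One is how large the oscillations in Theorem 6 can be relative to $S-s$. The other concerns delivery lags. With a lag, confidence affects the forecast of lead-time demand as well as the speed of learning, and our arguments do not apply.

## APPENDIX: PROOFS

**Proof of Lemma 1.** We suppress $T$ and $\alpha$. Write the cost of a plan as $H(Y)+KJ(Y)$, where $J$ is the expected discounted number of orders. A plan of finite cost has $\sum_t\beta^{t-1}E|Y_t|<\infty$, which justifies the interchanges below.

Let $Y$ be a plan from $x$ with finite cost. Then $Z_t=\max\{Y_t,y\}$ is a plan from $y$ with $J(Z)\le J(Y)$. For $z\ge x$, define a stopping rule $\tau_z$ by $\{\tau_z\ge t\}=\{Y_t\le z\}$. We have

$$H(Z)-H(Y)=\int_x^yE\sum_{t\le\tau_z}\beta^{t-1}\ell'(z-D_t)\,dz\le\int_x^yg(z)\,dz,$$

which gives the upper bound in (2.4).

Now let $Y$ be a plan from $y$ with finite cost, and let $\tau$ attain $g(x)$. Put $Z_t=x$ for $t\le\tau$ and $Z_t=Y_t$ afterward. This is a plan from $x$, and $J(Z)\le J(Y)+\beta$. Let $R_n=\sum_{n\le t\le\tau}\beta^{t-1}\ell'(x-D_t)$. For $n\ge2$ we have $E[R_n\mid\omega_1,\dots,\omega_{n-1}]\ge0$, since otherwise stopping earlier would improve on $\tau$. By the convexity of $\ell$,

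$$\begin{aligned}H(Y)-H(Z)&\ge E\sum_{t\le\tau}\beta^{t-1}(Y_t-x)\,\ell'(x-D_t)\\&=(y-x)E[R_1]+\sum_{n\ge2}E[(Y_n-Y_{n-1})R_n]\;\ge\;(y-x)g(x).\end{aligned}$$

This gives the lower bound.

The function $g$ is nondecreasing. It is right-continuous because

$$g(y+\varepsilon)-g(y)\le\sum_t\beta^{t-1}\Pr(y<D_t\le y+\varepsilon).$$

Also $g(y)=-q$ for $y<0$, and $g(y)\ge F(y)-q$. So $y^*=\min\{y:g(y)\ge0\}$ exists and lies in $[0,m(F)]$. By (2.4), $G^K$ is strictly decreasing up to $y^*$, and $G^K(y)\ge G^K(y^*)-\beta K$ for $y>y^*$. Hence $S^0=y^*$ and $s^K\le y^*\le S^K$. //

**Proof of Theorem 2.** We treat the mixture model. The basic model is the case $k(\xi,\cdot)=\delta_\xi$. Put $y=S_T(\alpha)$ and $u(d)=1_{\{d\le y\}}-q$, and let $\tau$ attain $g_T(y,\alpha)\ge0$. Suppose the theorem is false. Then $g_T(y,\alpha_j)<0$ for every $j$, and in particular $\alpha_j\ne\alpha$.

Let $\theta_j=d\alpha_j/d\alpha\in[0,1]$. We show that, under the prior $D(\alpha)$,

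$$E\sum_{t\le\tau}\beta^{t-1}\theta_j(\xi_t)\,u(D_t)<0\qquad\text{for each }j.\tag{A.1}$$

Since $\sum_jc_j\theta_j=1$ almost everywhere with respect to $\alpha$, multiplying by $c_j$ and summing then gives the contradiction $g_T(y,\alpha)<0$.

Fix $j$, and attach a mark $e\in\{0,1\}$ to each regime. Let $\hat\alpha$ be the measure on pairs $(\xi,e)$ that equals $\alpha_j$ on $\{e=1\}$ and $\alpha-\alpha_j$ on $\{e=0\}$. Take a sample $(\xi_t,e_t)$, $t\ge1$, from $\hat P\sim D(\hat\alpha)$, and draw $\omega_t$ from $k(\xi_t,\cdot)$. We describe this process in two ways.

(a) Apply Fact 1(ii) to $\hat P$. Without the marks, $(\xi_t,\omega_t)$ is the process with prior $D(\alpha)$. Condition on the weights, the regimes of all the atoms, the indices of the sampled atoms, and the demands. An atom with regime $\xi$ then has mark 1 with probability $\theta_j(\xi)$. Therefore

$$E\big[e_t\mid(\xi_n,\omega_n)_{n\ge1}\big]=\theta_j(\xi_t).\tag{A.2}$$

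(b) Apply Fact 1(iii) to the two parts of $\hat\alpha$. Given $B\in(0,1)$, the marks are independent Bernoulli($B$) variables, so both marks occur infinitely often. Let $t_1<t_2<\cdots$ be the periods with mark 1. Put $\omega_i'=\omega_{t_i}$ and $D_i'=\omega_1'+\dots+\omega_i'$. Then $(\omega_i')$ is the demand process with prior $D(\alpha_j)$. It is independent of the $\sigma$-field $\mathcal H$ generated by all the marks and all the demands with mark 0.

Define $w_i=\beta^{t_i-i}1_{\{t_i\le\tau\}}$. Then $1\ge w_1\ge w_2\ge\dots\ge0$, and $w_i=0$ for $i>T$. The event $\{t_i\le\tau\}$ is determined by $t_i$ and the demands before period $t_i$. So $w_i$ is determined by $\mathcal H$ and $\omega_1',\dots,\omega_{i-1}'$.

We write these weights as an average over stopping rules, a device from bandit theory (Varaiya, Walrand and Buyukkoc [1985]). For $v\in(0,1)$, let $\sigma_v$ be the number of indices $i$ with $w_i>v$. Conditionally on $\mathcal H$, either $w_1\le v$ and $\sigma_v=0$, or $w_1>v$ and $\sigma_v$ is a stopping rule for $(\omega_i')$. By independence and (2.2),

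$$E\sum_i\beta^{i-1}w_i\,u(D_i')=\int_0^1E\sum_{i\le\sigma_v}\beta^{i-1}u(D_i')\,dv\le g_T(y,\alpha_j)\,E[w_1]<0.$$

The last inequality holds because $E[w_1]\ge\Pr(e_1=1)>0$.

On the other hand, $D_i'\le D_{t_i}$ and $u$ is nonincreasing. Thus

$$\sum_i\beta^{i-1}w_i\,u(D_i')\ge\sum_{t\le\tau}\beta^{t-1}e_t\,u(D_t).$$

Taking expectations and using (A.2) proves (A.1).

Part (i) is the case $n=1$ with $\alpha_1=\theta\alpha$ and $c_1=1/\theta$, where $0<\theta\le1$. Part (ii) is the case $n=2$ with $c_1=c_2=1$. //

Theorem 3 needs two lemmas. Write $U_T=1+\beta g_T^+$ and $W_T=1+g_T^+$. In both lemmas we argue by induction for finite $T$, starting from $g_0=0$. The case $T=\infty$ follows by taking limits. The first lemma is a local version of Lemma 6 of LOS.

**Lemma A.** *If $|\gamma|=|\gamma'|$, $x\le x'$ and $\gamma(z)\le\gamma'(z)$ for all $z\le x$, then $g_T(x,\gamma)\le g_T(x',\gamma')$.*

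**Proof.** Let $v(\omega)=1_{\{\omega\le x\}}U_{T-1}(x-\omega,\gamma+\delta_\omega)$, and define $\tilde v$ in the same way from $(x',\gamma')$. By the induction hypothesis, $v$ is nonincreasing and $v\le\tilde v$. Since $v$ is nonnegative and vanishes beyond $x$,

$$\int v\,d\gamma\le\int v\,d\gamma'\le\int\tilde v\,d\gamma'.$$

Now use (2.3). //

**Lemma B.** *Fix $r\in(0,1]$. Suppose $0\le x\le x'$, $N=|\gamma|-1>0$ and $N'=|\gamma'|-1>0$. Say that $(x,\gamma)$ is linked to $(x',\gamma')$ if the restriction $\rho$ of $\gamma-r\gamma'$ to $[0,x]$ is a nonnegative measure of mass at most $N-rN'$. In that case $\Lambda=N/(rN')\ge1$, and*

$$g_T(x,\gamma)\le g_T(x',\gamma')+(\Lambda-1)\,W_T(x',\gamma').\tag{A.3}$$

**Proof.** Because $\Lambda\ge1$ and $W_T\ge1$, inequality (A.3) implies $W_T(x,\gamma)\le\Lambda W_T(x',\gamma')$. Since $U_T=1-\beta+\beta W_T$, it also implies

$$\frac{U_T(x,\gamma)}N\le\frac{U_T(x',\gamma')}{rN'}.\tag{A.4}$$

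Assume the lemma for $T-1$, and let $\omega\in[0,x]$. The state $(x-\omega,\gamma+\delta_\omega)$ is linked to two others.

- It is linked to $(x'-\omega,\gamma'+\delta_\omega)$. The difference $\gamma-r\gamma'$ gains $(1-r)\delta_\omega$, and the allowance $N-rN'$ gains $1-r$.
- It is linked to $(x',\gamma')$. The difference gains $\delta_\omega$, and the allowance gains 1.

Applying (A.4) at horizon $T-1$ to both pairs gives

$$\frac{U_{T-1}(x-\omega,\gamma+\delta_\omega)}{N+1}\le\min\Big\{\frac{U_{T-1}(x'-\omega,\gamma'+\delta_\omega)}{r(N'+1)},\;\frac{U_{T-1}(x',\gamma')}{rN'}\Big\}.$$

On $[0,x]$ we have $\gamma=r\gamma'+\rho$. Integrate the first bound against $r\gamma'$ and the second against $\rho$. By (2.3) and $x\le x'$,

$$q+g_T(x,\gamma)\le q+g_T(x',\gamma')+\frac{N-rN'}{rN'}\,U_{T-1}(x',\gamma').$$

Finally $U_{T-1}\le W_{T-1}\le W_T$, which gives (A.3). //

**Proof of Theorem 3.** (i) Write $r=r(M,M')$, and suppose that $y=S_T(\alpha)<S_T(\alpha')$. Then

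$$g_T(y,\alpha)\ge0>g_T(y,\alpha').\tag{A.5}$$

Also $0\le y<m(\alpha')$, so (3.1) holds for all $z\le y$.

*Case 1: $M\ge M'$.* The measure $r\alpha'$ has mass $M$, so Lemma A gives $g_T(y,r\alpha')\ge0$. Since $r\ge1$, Theorem 2(i) gives $S_T(\alpha')\le S_T(r\alpha')\le y$, a contradiction.

*Case 2: $1<M<M'$.* Let $\gamma$ agree with $r\alpha'$ on $[0,y]$, and give it an atom at $y+1$ that brings its mass up to $M$. This is possible because $r<M/M'$. Then $(y,\gamma)$ is linked to $(y,\alpha')$, with $\rho=0$ and $\Lambda=1$. Lemmas A and B give

$$g_T(y,\alpha)\le g_T(y,\gamma)\le g_T(y,\alpha'),$$

contrary to (A.5).

*Case 3: $r=0$.* Then $\alpha(y)=0$, so $g_T(y,\alpha)=-q$, contrary to (A.5).

(ii) Let $\tilde r>r$. In Example 1 take $\alpha=a\delta_0+b\delta_1$ and $\alpha'=a'\delta_0+b'\delta_1$, with masses $M$ and $M'$, where $a=\tilde ra'$ and $a'>0$ is small. Since $m(\alpha')\le1$, condition (3.1) holds with $\tilde r$ in place of $r$. It is enough to find $\beta$ with $\kappa_\beta(\alpha)>\kappa_\beta(\alpha')$. By (4.1), any $q$ between these two numbers then gives $S_\infty(\alpha)=0<1=S_\infty(\alpha')$.

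In Case 1, $a/M>a'/M'$, so a small $\beta$ will do.

In Case 2, take $a'$ so small that $b,b'>1$. Then $a/(M-1)>a'/(M'-1)$, so a $\beta$ near 1 will do.

In Case 3, $b<1$, and we take $a'$ so small that $b'>b$. We have

$$1-\kappa_\beta=\frac{E[(1-X)/(1-\beta X)]}{E[1/(1-\beta X)]}.$$

As $\beta\to1$, the numerator tends to 1 under both priors, and the denominator under $\alpha$ tends to infinity. The denominator under $\alpha'$ is of smaller order, because the ratio of the Beta$(a',b')$ density to the Beta$(a,b)$ density tends to zero at 1. So a $\beta$ near 1 will do. //

**Proof of Theorem 4.** Let $\alpha=MF$, and suppose that $a:=\alpha(y)<q(M-\beta)$, so that $M>\beta$. It suffices to show that $g_T(y,\alpha)<0$.

For an integer $n\ge0$, say that $(x,\gamma)$ has type $n$ if $|\gamma|=M+n$ and $\gamma(x)\le a+n$. We claim that for finite $T\ge1$ every such state satisfies

$$g_T(x,\gamma)\le\frac{a+n}{M-\beta}-q.\tag{A.6}$$

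Each successor $(x-\omega,\gamma+\delta_\omega)$ has type $n+1$. By the induction hypothesis, or because $g_0=0$, the value of $g_{T-1}^+$ there is at most $(n+1)/(M-\beta)$. Then (2.3) gives

$$q+g_T(x,\gamma)\le\frac{a+n}{M+n}\cdot\frac{M+\beta n}{M-\beta}\le\frac{a+n}{M-\beta}.$$

This proves (A.6), and the bound passes to $T=\infty$. Now take $n=0$. //

**Proof of Corollary 5.** The first two inequalities come from Theorem 2(i) and Lemma 1. If $y<m(F)$, then

$$(M'F+\delta_\omega)(y)=M'F(y)<q(M'+1-\beta),$$

so Theorem 4 gives the third. For the fourth, note that $r(M+1,M'+1)=M/M'$ and $m(M'F+\delta_\omega)\le\omega$. Thus (3.1) holds with equality for $\alpha=MF+\delta_\omega$ and $\alpha'=M'F+\delta_\omega$. //

**Proof of Theorem 6.** Put $\varepsilon=1/(M+1)$ and $\eta_0=\frac12\big(q-\frac1{M_1+1}\big)>0$. Multiplying all demands and $K$ by one positive factor multiplies $s$ and $S$ by that factor. We may therefore assume

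$$K<\min\Big\{\frac{\eta_0}{20},\;\frac{1-q}8,\;\frac{1-q}{M_2+1}\Big\}.$$

We omit the superscript $K$.

*Step 1: the forecast.* For a parameter $\lambda\in(0,\eta_0)$ let

$$\eta(M)=q-\varepsilon-(1-\varepsilon)\lambda.$$

On $I$ we have $\eta_0<\eta<1$ and $\frac12(M_2+1)^{-2}\le d\eta/dM\le1$. Let $f=A(1+\nu\psi)$, with positive constants $\nu$ and $A$ chosen independently of $\lambda$ as follows. Take $\nu$ so small that $f>0$ and $f/\eta$ is decreasing on $I$. Then take $A$ so small that

$$\varphi(M):=\frac{(1-q)f(M)}{\beta\eta(M)}<1.$$

Define $z(M)=3+\lambda f(M)+K/\eta(M)$. For small $\lambda$, the function $z$ is strictly decreasing with values in $[3+K,\,3.1]$, and its inverse is Lipschitz uniformly in $\lambda$. Both $z$ and $\varphi$ decrease, so there is a distribution function $\Phi$ supported on $[3+K/2,\,3.2]$ with

$$\Phi(z(M))=\varphi(M)\qquad\text{for }M\in I.\tag{A.7}$$

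Interpolating linearly on the two remaining subintervals gives $\Phi$ a Lipschitz constant $C$ that does not depend on $\lambda$. Now fix $\lambda$ so small that also

$$\lambda C<1-q,\qquad\lambda<(1-q)K/8,\qquad\lambda\max f<K/2.$$

The forecast is

$$F=\lambda\Phi+(q-\lambda)\delta_4+(1-q)\,\mathrm{Uniform}[7,8].$$

*Step 2: later periods.* Write $L(x,\gamma)=|\gamma|^{-1}\int\ell(x-\omega)\,d\gamma(\omega)$. Its right derivative is $\gamma(x)/|\gamma|-q$. For $1\le n\le\infty$ let

$$\Delta_n(x,\gamma)=V_n(x,\gamma)-\min G_n(\cdot,\gamma)\ge0.$$

For $x\le S_n(\gamma)$ this equals $\min\{K,\,G_n(x,\gamma)-\min G_n(\cdot,\gamma)\}$.

Every posterior parameter $\gamma$ is supported on $[3,\infty)$, so $g_n=-q$ below 3. By Lemma 1, $S_n(\gamma)\ge3$, and $G_n(x,\gamma)-G_n(3,\gamma)\ge q>K$ for $x\le2$. Hence

$$\Delta_n(x,\gamma)=K\qquad\text{for }x\le2.\tag{A.8}$$

By (2.1) and (A.8), the difference $G_n(x,\gamma)-L(x,\gamma)$ is constant for $x\le5$, and it is nowhere more than $K$ below that constant. For $n=1$ this holds because $G_1=L$.

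Now let $\gamma=MF+\delta_\omega$ with $3\le\omega\le4$. To the right of 4, $L(\cdot,\gamma)$ has slope at least $\varepsilon(1-q)>K$. To the left of 4 its slope is at most $-\eta$, with equality on $[3.2,4)$ if $\omega\le3.2$. It follows that $S_n(\gamma)=4$. Since $K/\eta<1/20$, we obtain

$$\begin{aligned}\Delta_n(x,MF+\delta_\omega)&=\min\{K,\eta(4-x)\}&&\text{for }x\le4,\ 3\le\omega\le3.2,\\ \Delta_n(x,MF+\delta_4)&=K&&\text{for }x\le3.5.\end{aligned}\tag{A.9}$$

*Step 3: the order-up-to level.* Let $L_0(y)=L(y,F)-L(4,F)$. This function is convex. It equals $(q-\lambda)(4-y)$ on $[3.2,4]$, zero on $[4,7]$, and $(1-q)(y-7)^2/2$ on $[7,8]$. For $T\ge2$, (2.1) shows that $G_T(y,MF)$ differs by a constant from

$$\Gamma_M(y)=L_0(y)+\beta\int\big[\Delta_{T-1}(y-\omega,MF+\delta_\omega)-K\big]\,dF(\omega).$$

For $y\ge7.5$ we have $\Gamma_M(y)\ge(1-q)/8-K>0$. For $y\le7.5$, (A.8) and (A.9) show that only $\omega\le3.2$ contributes to the integral. Thus on $[7+K/2,\,7.5]$ we have $\Gamma_M\ge(1-q)K^2/8-\lambda K>0$.

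For $y\le7+K/2$ we have $y-\omega\le4$ on the support of $\Phi$, and (A.9) gives

$$\Gamma_M(y)=L_0(y)-\beta\lambda\int\big[K-\eta(4+\omega-y)\big]^+d\Phi(\omega).\tag{A.10}$$

This is nonincreasing for $y\le7$, and $\Gamma_M(7)\le0$. On $[7,\,7+K/2]$ its derivative is

$$(1-q)(y-7)-\beta\lambda\eta\,\Phi(y-4+K/\eta).$$

The derivative is strictly increasing because $\lambda C<1-q$. By (A.7) it vanishes at the interior point $y=7+\lambda f(M)$. That point is therefore the unique global minimizer, and

$$S_T(MF)=7+\lambda A+\lambda A\nu\,\psi(M).$$

*Step 4: the reorder point.* Let $\mu(M)=-\min\Gamma_M$, so that $0<\mu\le\lambda K$. By (A.10), $\Gamma_M=L_0$ for $y\le4$. Hence

$$s_T(MF)=4-\frac{K-\mu(M)}{q-\lambda}.$$

Let $M<M'$ be in $I$, and put $y'=S_T(M'F)$. On the support of $\Phi$ we have $4+\omega-y'>0$. At $(M',y')$ the integrand in (A.10) is positive with $\Phi$-probability $\varphi(M')>0$. Since $\eta(M)<\eta(M')$, it follows that $\Gamma_M(y')<\Gamma_{M'}(y')$. Thus $\mu(M)>\mu(M')$, and $s_T(MF)>s_T(M'F)$. //

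## NOTES

1. LOS give terminal stock no value. With that convention, $c>0$ and $T$ finite, Theorem 2(i) can fail. Take $T=2$, $h=0$, $p=1$, $c=0.99$, $\beta=0.9$, and the forecast $(0.1,0.7,0.2)$ on $\{0,1,2\}$. For $M\ge1/9$, the first-period marginal cost on $[1,2)$ is $0.0268-0.045/(M+1)$. The optimal level is 2 at $M=1/4$ and 1 at $M=1$.

2. For marginal cost as the value of a stopping problem, see Karatzas and Shreve [1984] and the single-unit approach of Muharremoglu and Tsitsiklis [2008]. For comparisons between the levels with and without a fixed cost under Markov-modulated demand, see Song and Zipkin [1993].
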